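\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Norm}[1]{\|#1\|}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gD}{\mathcal{D}}
\def\vone{{\bm{1}}}\def\vc{{\bm{c}}}\def\ve{{\bm{e}}}\def\vo{{\bm{o}}}
\def\vr{{\bm{r}}}\def\vu{{\bm{u}}}\def\vv{{\bm{v}}}\def\vw{{\bm{w}}}
\def\vx{{\bm{x}}}\def\vy{{\bm{y}}}\def\vth{{\bm{\theta}}}
\def\val{{\bm{\alpha}}}\def\vbe{{\bm{\beta}}}\def\vnu{{\bm{\nu}}}
\def\mA{{\bm{A}}}\def\mG{{\bm{G}}}\def\mH{{\bm{H}}}\def\mI{{\bm{I}}}
\def\mL{{\bm{L}}}\def\mQ{{\bm{Q}}}\def\mU{{\bm{U}}}\def\mV{{\bm{V}}}
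\def\mW{{\bm{W}}}\def\mX{{\bm{X}}}\def\mY{{\bm{Y}}}\def\mZ{{\bm{Z}}}

\title{Topology-Aware PAC-Bayesian Bounds for Graph Neural Networks:
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Margin bounds for graph convolutional networks (GCNs) control the test error
through the weight norms and the graph propagation matrix. Yi
(arXiv:2604.10553) recently stated two such bounds. The spatial one replaces
the width $h$ by the number of classes $K$. The spectral one keeps $h$ but
removes a logarithmic factor. We give a one-page proof of a single inequality
that implies the spectral bound, and the spatial bound with $h$ in place of
$K$. The proof uses one fixed Gaussian prior. It needs no sensitivity
matrices, posterior, KL divergence, or union bound. We do not prove the
spatial bound as stated, because it is false: we give an explicit
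counterexample of depth four with two classes. A second construction shows
that $h$ cannot be replaced by $h^{1-\epsilon}$ for any $\epsilon>0$, so the
corrected bound has the best possible power of the width.
\end{abstract}

\section{Introduction}
A graph classifier is trained on finitely many labeled graphs and then applied
to new ones. Norm-based generalization theory bounds its error on the new
graphs by its training margins, the sizes of its weight matrices, and the
amplification caused by message passing. For graph convolutional networks
(GCNs) \cite{kipf}, such bounds are commonly obtained by the PAC-Bayesian
method.

This paper concerns the two main results of Yi \cite{yi}, a spatial bound
\cite[Theorem 1]{yi} and a spectral bound \cite[Theorem 2]{yi}. The spatial
bound cannot be proved at its stated strength, since it has counterexamples.
We determine the power of the width that it is missing. We then derive the
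corrected spatial bound and the spectral bound from one elementary argument.

\subsection{Related Works}
Neyshabur, Bhojanapalli, and Srebro \cite{nbs} proved the PAC-Bayesian
spectrally-normalized margin bound for ReLU networks. Liao, Urtasun, and Zemel
\cite{liao} carried it over to GCNs, and Sun and Lin \cite{sun} improved its
graph factor. These are the closest earlier proofs. They combine a
perturbation estimate, the KL form of the PAC-Bayesian theorem, a
derandomization lemma, a matrix tail bound for every layer, and a union bound
over a grid of priors. Other routes use Hessians \cite{ju} or the
transportation of posteriors \cite{miyaguchi}. Following \cite{unified}, Yi
\cite{yi} keeps the derandomization lemma and the grid, and works with
Jacobians, sensitivity matrices, the Hanson--Wright inequality, and optimized
posterior covariances. A similar method is applied to message passing networks
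in \cite{liang}, whose statements we do not examine.

Bounds without the width are known for other complexity measures. Golowich,
Rakhlin, and Shamir \cite{golowich} use the product of all Frobenius norms.
Shamir \cite{shamir} recently obtained a sample complexity bound involving the
products of the stable ranks of consecutive layers. The spatial bound of
\cite{yi} would need only the \emph{sum} of the stable ranks. On the negative
side, Vardi, Shamir, and Srebro \cite{vardi} showed that spectral norms alone
do not give width-free bounds, and Magen and Shamir \cite{magen} proved lower
bounds for a matrix followed by a general Lipschitz map.

\subsection{Motivation and Contributions}
\textbf{Motivation.}
Much of the work in the proofs of \cite{nbs,liao,sun,yi} goes into fitting the
prior to the unknown scale of the weights, and into returning from a
randomized classifier to a deterministic one. Both steps can be avoided. ReLU
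networks are homogeneous, so the weights can be rescaled to fit one prior. If
the loss is taken in the worst case over a ball of weights, no randomized
classifier is needed.

\textbf{Contributions.}
\begin{itemize}
\item \textbf{A short proof.} Theorem~\ref{thm:main} is a topology-aware bound
with explicit constants, valid for all margins at once, with neither $\ln(dh)$
nor $\ln(dm)$. Its proof uses the inequalities of Hoeffding and Markov and the
expected norm of a Gaussian matrix. Corollary~\ref{cor:main} gives its spatial
and spectral forms.
\item \textbf{Necessity of the width.} Theorem~\ref{thm:lower} refutes
\cite[Theorem 1]{yi} and shows that the power of $h$ in our replacement is
optimal.
\end{itemize}

Several ideas are borrowed. Bounding the error by the prior mass of a set of
good classifiers goes back to \cite{mcallester,herbrich}. Scaling the
classifier against a fixed prior is standard for linear classifiers
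\cite{langford}. The perturbation estimate and the balancing of layers follow
\cite{nbs,liao,sun}, and measuring the graph through $\mL^{d-1}\vone$ is due
to \cite{yi}. Our worst-case loss is related to the all-layer margin
\cite{wei} and the sharpness-aware loss \cite{foret}. The Gaussian shift
estimate is the one used to prove the dual Sudakov inequality \cite{ledoux}.
The counterexamples hide a pattern in a sign matrix of small spectral norm, as
in \cite{vardi}, and store the labels in the first layer for a fixed decoder
to read, as in \cite{magen}.

Section~\ref{sec:prelim} fixes the model and recalls the claims of \cite{yi}.
Our results are stated in Section~\ref{sec:results} and proved in
Section~\ref{sec:proofs}. The Appendix holds two lemmas that are used only in
the second counterexample.

\textbf{Notation.}
We write $\Norm{\cdot}_2$ for Euclidean and spectral norms, $\Norm{\cdot}_F$
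for the Frobenius norm, and $\Norm{\cdot}_{2,\infty}$ for the largest
Euclidean norm of a row. Absolute values of vectors and matrices, and
inequalities between them, are entrywise. The symbols $\vone$, $\ve_a$,
$\otimes$, and $\Ind$ denote the all-one vector, a standard basis vector, the
Kronecker product, and an indicator. Also $[k]=\{1,\dots,k\}$ and
$x_+=\max(x,0)$.

\section{Preliminaries}\label{sec:prelim}
A sample $z$ consists of an $n$-node graph with propagation matrix
$\mL\in\R^{n\times n}$, features $\mX\in\R^{n\times h_0}$ with
$\Norm{\mX}_{2,\infty}\le B$, and a label $y\in[K]$. A GCN of depth $d\ge2$
sets $\mH_0=\mX$ and computes
\begin{align}
\mH_l&=\phi(\mL\mH_{l-1}\mW_l),\qquad 1\le l<d,\\
f_{\vw}^T(\mX)&=\tfrac1n\vone^T\mH_{d-1}\mW_d .
\end{align}
Here $\phi$ is the ReLU, $\mW_l\in\R^{h_{l-1}\times h_l}$, $h_d=K$, and the
width is $h=\max_{0\le l\le d}h_l$. The vector $\vw$ lists the entries of all
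the $\mW_l$. In the same way, $\vu$ and $\vv$ have blocks $\mU_l$ and $\mV_l$.

The propagation matrices considered in \cite{yi} are nonnegative. They are
either symmetric, as in the vanilla GCN, or row-stochastic, as in the random
walk GCN. When the graph varies with the sample, a graph-dependent bound is
read as a supremum over the graphs that can occur.

\subsection{Norm-based Bounds}
\textbf{Margin loss.} Put
\begin{equation}
M_{\vw}(z)=f_{\vw}(\mX)[y]-\max_{j\ne y}f_{\vw}(\mX)[j].
\end{equation}
Let $L_\gamma(f_{\vw})$ be the probability that $M_{\vw}(z)\le\gamma$ under
the data distribution $\gD$. Let $\hat L_\gamma(f_{\vw})$ be the frequency of
this event in a training set of $m$ independent samples. The weights enter the
bounds through
\begin{equation}
\Phi(\vw)=\sum_{l=1}^d\Norm{\mW_l}_F^2\prod_{k\ne l}\Norm{\mW_k}_2^2 .
\end{equation}

\textbf{The claims of \cite{yi}.} Both theorems there assert that, with
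probability at least $1-\delta$, every $\vw$ satisfies
\begin{equation}\label{eq:form}
L_0(f_{\vw})\le\hat L_\gamma(f_{\vw})
+\gO\Bigg(\sqrt{\frac{B^2d^2\,\Gamma(\vw)+\ln\frac{dm}{\delta}}
{\gamma^2m}}\Bigg).
\end{equation}
The spatial claim and the spectral claim take, respectively,
\begin{align}
\Gamma(\vw)&=K\,\tfrac1n\Norm{\mL^{d-1}\vone}_2^2\,\Phi(\vw),
\label{eq:spatial}\\
\Gamma(\vw)&=h\,\Phi^{\mathrm{sp}}(\vw).\label{eq:spectral}
\end{align}
Here $\Phi^{\mathrm{sp}}$ is $\Phi$ with its $l$-th summand multiplied by
$g_l^2$, where
\begin{equation}
g_l=\max_i|\lambda_i^{d-l-1}|\,\max_j|\psi(\lambda_j)\lambda_j^{l-1}| .
\end{equation}
In the setting of the spectral claim, $\mL$ is symmetric with eigenvalues
$\lambda_i$, and the filter obeys $|\psi(\lambda)|\ge|\lambda|$
\cite[Section IV-B]{yi}. The earlier results \cite{liao,sun} give
\eqref{eq:form} with $\Gamma=h\ln(dh)\Norm{\mL}_2^{2d-2}\Phi$.

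\subsection{Two Standard Facts}
Hoeffding's inequality \cite{hoeffding} states that a sum $S$ of independent
variables, with values in intervals of lengths $c_i$, satisfies
$\Prob(S-\E S\ge t)\le\exp(-2t^2/\sum_ic_i^2)$ for $t\ge0$. A matrix $\mG$ of
independent standard Gaussians, with at most $h$ rows and at most $h$ columns,
satisfies \cite[Theorem 7.3.1]{vershynin}
\begin{equation}\label{eq:gauss}
\E\Norm{\mG}_2\le2\sqrt h .
\end{equation}

\section{PAC-Bayesian Generalization Bounds}\label{sec:results}
One graph parameter covers both the spatial and the spectral point of view:
\begin{equation}
\tau=\min\Big\{\tfrac1n\vone^T|\mL|^{d-1}\vone,\ \Norm{\mL}_2^{d-1}\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Consider ReLU GCNs of depth $d$ and width $h$, with any propagation matrix and
with $\Norm{\mX}_{2,\infty}\le B$. Let $\delta\in(0,1)$. With probability at
least $1-\delta$ over the training set, all $\vw$ and all $\gamma>0$ satisfy
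\begin{multline}\label{eq:main}
L_0(f_{\vw})\le\hat L_\gamma(f_{\vw})\\
+\sqrt{\frac{512\,B^2d^2h\,\tau^2\,\Phi(\vw)}{\gamma^2m}
+\frac{\ln(4/\delta)}{m}} .
\end{multline}
\end{theorem}
\begin{proof}
The whole argument is in Section~\ref{sec:proof-main}.
\end{proof}

\begin{corollary}\label{cor:main}
In \eqref{eq:main}, the factor $\tau^2\Phi(\vw)$ may be replaced by
\begin{itemize}
\item[(i)] $\frac1n\Norm{\mL^{d-1}\vone}_2^2\,\Phi(\vw)$, if $\mL$ is
nonnegative;
\item[(ii)] $\Phi^{\mathrm{sp}}(\vw)$, if $\mL$ is symmetric or row-stochastic
and $|\psi(\lambda)|\ge|\lambda|$ on its spectrum.
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) is the Cauchy--Schwarz inequality. For (ii), let $\rho$ be the
spectral radius of $\mL$. In both cases $\tau\le\rho^{d-1}$, so we may assume
$\rho>0$. Evaluating both maxima in $g_l$ at an eigenvalue of modulus $\rho$
gives $g_l\ge\rho^{d-1}\ge\tau$.
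\end{proof}

\begin{remark}
For $\gamma\le1$ we have $\ln(4/\delta)\le2\gamma^{-2}\ln(dm/\delta)$. Part
(ii) therefore proves the spectral claim \eqref{eq:spectral}, for all
admissible filters at once. Part (i) proves the spatial claim
\eqref{eq:spatial} with $h$ in place of $K$, and hence the claim itself when
$h=\gO(K)$. It also improves the factor $h^2$ stated for the diagonal design
in \cite{yi} to $h$.

For large $\gamma$ the confidence term must not be divided by $\gamma^2$, so
the form \eqref{eq:main} is the right one. To see this, take $n=1$,
$\mL=\mX=1$, $d=K=2$, a uniformly random label, $\mW_1=1$, and
$\mW_2=(2\gamma,0)$. Then $\Phi=8\gamma^2$ and $L_0=\frac12$, while
$\hat L_\gamma=0$ with probability $2^{-m}$. With $\delta=2^{-m-1}$,
$\gamma=m$, and $\psi(\lambda)=\lambda$, a literal reading of \eqref{eq:form}
would give $\frac12=\gO(m^{-1/2})$.
\end{remark}

The misplaced $\gamma^2$ is a minor matter. The next theorem shows that the
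factor $K$ in \eqref{eq:spatial} is a substantial error, already at
$\gamma=1$.

\begin{theorem}\label{thm:lower}
Let $K=2$ and fix any graph with $\mL\vone=\vone$. There is a sequence of
architectures, input bounds $B$, distributions $\gD$, and sample sizes
$m\to\infty$ for which every training set admits weights $\vw$ with
\begin{equation}\label{eq:overfit}
\hat L_1(f_{\vw})=0,\qquad L_0(f_{\vw})\ge\tfrac12 .
\end{equation}
Either of the following can be arranged in addition, uniformly over training
sets:
\begin{itemize}
\item[(a)] $d=4$ and $B^2\Phi(\vw)=\gO(m/\ln m)$;
\item[(b)] for any prescribed $\epsilon\in(0,1)$, $d=\gO_\epsilon(\ln m)$ and
$B^2d^2h^{1-\epsilon}\Phi(\vw)=o(m)$.
\end{itemize}
\end{theorem}
\begin{proof}
Both constructions are in Section~\ref{sec:proof-lower}.
\end{proof}

\begin{remark}
The condition $\mL\vone=\vone$ holds for the random walk GCN, and for the
vanilla GCN on a regular graph. It makes the graph factor in
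\eqref{eq:spatial} equal to $1$. With $\gamma=1$ and $\delta=\frac12$, the
spatial claim would then give $\frac12\le o(1)$. By (a), a hidden constant
depending on the depth does not repair it. By (b), neither do hidden
logarithms of the width, nor any power of $h$ below the first.

The proof in \cite{yi} has the following gap. Its perturbation condition
requires one event, of probability at least $\frac12$, on which the output is
stable for \emph{all} inputs. The rank-$K$ sensitivity matrix depends on
$\mX$, so the concentration step controls only one input at a time. The
remainder of a Taylor expansion is also discarded.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{A Fixed Prior and Proof of Theorem \ref{thm:main}}
\label{sec:proof-main}
We use the compact, convex, symmetric set
\[
\gC=\Big\{\vu:\ \sum_{l=1}^d\Norm{\mU_l}_2\le1\Big\}.
\]

\subsubsection{Perturbation bound}
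Let $\vr(\mY)$ be the vector of the Euclidean norms of the rows of $\mY$.
Before averaging over nodes, the network alternates $d$ right multiplications
by weights with $d-1$ applications of $T(\mY)=\phi(\mL\mY)$. We have
$\vr(\mY\mW)\le\Norm{\mW}_2\,\vr(\mY)$, $T(\bm0)=\bm0$, and
\begin{align*}
\vr\big(T(\mY)-T(\mY')\big)&\le|\mL|\,\vr(\mY-\mY'),\\
\Norm{T(\mY)-T(\mY')}_F&\le\Norm{\mL}_2\Norm{\mY-\mY'}_F .
\end{align*}
Add $\mU_l$ to a single layer $l$, and put
$c=B\Norm{\mU_l}_2\prod_{k\ne l}\Norm{\mW_k}_2$. Starting from
$\vr(\mX)\le B\vone$, apply these inequalities to the signal before layer $l$
and to the difference of the two signals after it. The resulting change $\mZ$
in $\mH_{d-1}\mW_d$ satisfies
\[
\vr(\mZ)\le c\,|\mL|^{d-1}\vone,\qquad
\Norm{\mZ}_F\le c\sqrt n\,\Norm{\mL}_2^{d-1}.
\]
So the output moves by $\Norm{\frac1n\vone^T\mZ}_2\le c\tau$, and the margin
by at most $2c\tau$. The choice $\mU_l=-\mW_l$ gives
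\begin{equation}\label{eq:size}
|M_{\vw}(z)|\le2B\tau\,\Pi,\qquad \Pi:=\prod_{l=1}^d\Norm{\mW_l}_2 .
\end{equation}
Now let $\Norm{\mV_l}_2=s\ge4$ for all $l$, and let $\vu\in2\gC$. Change the
layers one at a time. Since
$\prod_{k\ne l}(s+\Norm{\mU_k}_2)\le s^{d-1}e^{2/s}\le2s^{d-1}$, we get
\begin{equation}\label{eq:pert}
|M_{\vv+\vu}(z)-M_{\vv}(z)|\le8B\tau s^{d-1}.
\end{equation}

\subsubsection{Prior variance}
Let $P=\mathcal N(\bm0,\sigma^2\mI)$ with $\sigma=1/(4d\sqrt h)$. By
\eqref{eq:gauss}, the mean of $\sum_l\Norm{\mU_l}_2$ under $P$ is at most
$\frac12$. Markov's inequality gives $P(\gC)\ge\frac12$. Since $\gC=-\gC$,
every $\vv$ satisfies
\begin{align}
P(\vv+\gC)&=e^{-\Norm{\vv}_2^2/(2\sigma^2)}
\int_{\gC}\cosh\Big(\frac{\vv^T\vu}{\sigma^2}\Big)\,\mathrm dP(\vu)
\nonumber\\
&\ge\tfrac12\,e^{-8d^2h\Norm{\vv}_2^2}.\label{eq:mass}
\end{align}

\subsubsection{Generalization bound}
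For a weight vector $\vth$, define the loss
\[
\ell(\vth,z)=\Ind\Big[\min_{\vu\in\gC}M_{\vth+\vu}(z)\le0\Big].
\]
Let $\Delta(\vth)$ be the positive part of its expectation minus its training
average. For fixed $\vth$, Hoeffding's inequality gives
$\Prob(e^{m\Delta(\vth)^2}>x)\le x^{-2}$ for $x\ge1$, and so
$\E e^{m\Delta(\vth)^2}\le2$. By Fubini's theorem and Markov's inequality,
with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\int e^{m\Delta(\vth)^2}\,\mathrm dP(\vth)\le\frac2\delta .
\end{equation}

Assume \eqref{eq:event} and take any $\vw$ and $\gamma>0$. Put
$s=8B\tau\Pi/\gamma$. If $s\le4$, then $\hat L_\gamma(f_{\vw})=1$ by
\eqref{eq:size}, and \eqref{eq:main} is trivial. Otherwise let
$\mV_l=s\mW_l/\Norm{\mW_l}_2$. Using the homogeneity of the ReLU,
\[
M_{\vv}=8B\tau s^{d-1}\,\frac{M_{\vw}}{\gamma},\qquad
\Norm{\vv}_2^2=\frac{64B^2\tau^2\Phi(\vw)}{\gamma^2}.
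\]
For $\vth\in\vv+\gC$ we have $\vv\in\vth+\gC\subseteq\vv+2\gC$. The membership
gives the first inequality below, and the inclusion together with
\eqref{eq:pert} gives the second:
\[
\Ind[M_{\vw}(z)\le0]\ \le\ \ell(\vth,z)\ \le\ \Ind[M_{\vw}(z)\le\gamma].
\]
Thus $\Delta\ge g:=(L_0(f_{\vw})-\hat L_\gamma(f_{\vw}))_+$ on all of
$\vv+\gC$. Restricting the integral \eqref{eq:event} to this set and using
\eqref{eq:mass}, we obtain
\[
mg^2\le8d^2h\Norm{\vv}_2^2+\ln(4/\delta),
\]
which is \eqref{eq:main}.\hfill$\square$

\subsection{Counterexamples and Proof of Theorem \ref{thm:lower}}
\label{sec:proof-lower}

\subsubsection{Reduction to shattering}
Give all nodes the same features, $\mX=\vone\vx^T$. Since $\mL\vone=\vone$,
the GCN is then the ordinary bias-free ReLU network with matrices $\mW_l^T$,
applied to $\vx$.

In each construction we exhibit $2m$ inputs, all labeled $1$, on which one
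architecture realizes every pattern of margins $\pm2$. Let $\gD$ be uniform on
these inputs. Given a training set, choose margin $2$ on the at most $m$
inputs that it contains, and margin $-2$ on the others. Then
\eqref{eq:overfit} holds. It remains to realize all patterns with the stated
norms.

\subsubsection{Depth four}
For $N$ a power of two, let $\mQ_N$ be a normalized Hadamard matrix, that is,
an orthogonal matrix with entries $\pm N^{-1/2}$. Let
$\vo_N=N^{-1/2}\vone$, so that $|\mQ_N\ve_a|=\vo_N$ for all $a$. For any map
$\pi$ from $[N]$ to a finite set, the linear map
$\mA_\pi:\ve_a\mapsto\ve_{\pi(a)}\otimes\mQ_N\ve_a$ is an isometry, and
\begin{equation}\label{eq:lookup}
(\mI\otimes\vo_N^T)\,|\mA_\pi\ve_a|=\ve_{\pi(a)} .
\end{equation}
One layer of absolute values between two maps of norm $1$ therefore evaluates
an arbitrary table.

Let $k$ be a power of two, $q=2^k$, and $N=qk$. The inputs are
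$(\ve_a,\ve_b)\in\R^{N+k}$ for $a\in[N]$ and $b\in[k]$. Thus $2m=Nk$ and
$B=\sqrt2$. Write the desired margins as $2\xi_a[b]$ with
$\xi_a\in\{\pm1\}^k$, and index the coordinates of $\R^q$ by $\{\pm1\}^k$. The
network has three stages.
\begin{itemize}
\item Apply \eqref{eq:lookup} with $\pi(a)=\xi_a$, and keep $|\ve_b|=\ve_b$.
The result is $(\ve_{\xi_a},\ve_b)\in\R^{q+k}$.
\item Form $\val=\mQ_q\ve_{\xi_a}\otimes\vo_k$ and
$\vbe=\vo_q\otimes\mQ_k\ve_b$. Their entries are $\pm N^{-1/2}$, so
\[
|\val+\vbe|-|\val-\vbe|=2(\mQ_q\otimes\mQ_k)(\ve_{\xi_a}\otimes\ve_b).
\]
Multiplying by $\frac12(\mQ_q\otimes\mQ_k)^T$ gives the basis vector
$\ve_{\xi_a}\otimes\ve_b\in\R^N$.
\item Apply \eqref{eq:lookup} to the table that sends $(\xi,b)$ to class $1$
if $\xi[b]=1$ and to class $2$ otherwise. Multiply by $2$. The output lies in
$\R^2$ and has margin $2\xi_a[b]$.
\end{itemize}
Since $|x|=\phi(x)+\phi(-x)$, each stage uses one ReLU layer. Merging adjacent
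linear maps leaves four weight matrices, with spectral norms at most $\sqrt2$,
$2\sqrt2$, $\sqrt2$, and $2\sqrt2$. They factor through $\R^{N+k}$,
$\R^{q+k}$, $\R^N$, and $\R^2$, respectively, so each has rank at most $2N$.
As $\Norm{\mW}_F^2\le\operatorname{rank}(\mW)\Norm{\mW}_2^2$, we get
$\Phi(\vw)=\gO(N)=\gO(m/k)$. Finally, $m=2^{k-1}k^2$, so $k=\Theta(\ln m)$.
Letting $k\to\infty$ proves (a).

\subsubsection{Logarithmic depth}
We allow biases for now and remove them at the end. Call a ReLU network with
biases \emph{contractive} if all its weight matrices have spectral norm at
most $1$. Contractive networks can be composed, and those of equal depth can
be run side by side. If $G$ is contractive and $\eta>0$, then so is
$\vx\mapsto\eta G(\vx/\eta)$, obtained by multiplying all biases by $\eta$.

Fix $k$ so large that $p=6k$ satisfies $p^\epsilon>864$.
Lemma~\ref{lem:decoder} provides a code $\Enc:\{0,1\}^k\to\{0,1\}^p$ and a
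contractive network $G$ of width $p+k+1$, both depending only on $k$, with
\begin{equation}\label{eq:decoder}
G\big(\Enc(\xi)/\sqrt p,\ \ve_b\big)=\xi[b]/12 .
\end{equation}
The constant $12$ does not depend on $k$. We exploit this by iterating the
code, as in a product code \cite{elias}.

Define $\Enc_j:\{0,1\}^{[k]^j}\to\{0,1\}^{[p]^j}$ as follows. The map $\Enc_0$
is the identity on one bit. If the array $\xi$ has slices $\xi^1,\dots,\xi^k$
along its last index, then for $i\in[p]^{j-1}$,
\[
\Enc_j(\xi)[i,\cdot]
=\Enc\big(\Enc_{j-1}(\xi^1)[i],\dots,\Enc_{j-1}(\xi^k)[i]\big).
\]
Let $t\ge1$ and $N=p^t$. The inputs are $(\ve_a,\ve_{b_1},\dots,\ve_{b_t})$
with $a\in[N]$ and $b_j\in[k]$, so $2m=Nk^t=N^26^{-t}$. Write the desired
margins as $4\xi_a[b_1,\dots,b_t]-2$ with $\xi_a\in\{0,1\}^{[k]^t}$. Each
$\ve_{b_j}$ is nonnegative, so identity blocks carry it through the layers
until it is used.

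\textbf{Storing the labels.} Let $\mZ\in\{0,1\}^{N\times N}$ have columns
$\Enc_t(\xi_a)$. By Lemma~\ref{lem:signs}, there is a matrix $\mA$ with
$|\mA|=\mZ/(6\sqrt N)$ and $\Norm{\mA}_2\le1$. The map
\[
\vx\mapsto\frac1{\sqrt2}\begin{bmatrix}\mI&\mI\end{bmatrix}
\phi\left(\frac1{\sqrt2}\begin{bmatrix}\mA\\-\mA\end{bmatrix}\vx\right)
=\frac12|\mA\vx|
\]
is contractive and sends $\ve_a$ to $\frac1{12}p^{-t/2}\Enc_t(\xi_a)$.

\textbf{Reading one label.} For $j=t,\dots,1$, suppose that the current state
is $\mu p^{-j/2}\Enc_j(\xi)$ with $\mu=12^{-(t-j+1)}$. Put
$\eta=\mu p^{-(j-1)/2}$. Replace $\ve_{b_j}$ by $p^{j-1}$ copies of
$\eta\ve_{b_j}$, which is a linear map of norm $\mu\le1$. For each
$i\in[p]^{j-1}$, feed line $i$ of the state and one of these copies to
$\eta G(\cdot/\eta)$. By \eqref{eq:decoder}, the new state is
\[
\frac{\mu}{12}\,p^{-(j-1)/2}\,\Enc_{j-1}(\xi^{b_j}).
\]
After $t$ steps the state is the number $12^{-t-1}\xi_a[b_1,\dots,b_t]$.
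Subtract $\frac12\,12^{-t-1}$ from it.

The assembled network is contractive. Its depth is $d=\gO_k(t)$, and its width
is at most $2N+tk\le3N$. In step $j$, each bias vector consists of $p^{j-1}$
copies of $\eta$ times a bias vector of $G$, so it is no longer than that
vector. Merging adjacent affine maps combines at most two biases. Hence all
bias vectors have norm at most some $\kappa\ge1$ that depends only on $k$.

\textbf{Removing the biases.} Append the constant coordinate $\kappa d$ to the
input. Replace each affine map $\vx\mapsto\mW\vx+\vc$ by the matrix
\[
\begin{bmatrix}\mW&\vc/(\kappa d)\\ \bm0&1\end{bmatrix},
\]
whose spectral norm is at most $1+1/d$. In the last matrix, set the bottom row
to zero and multiply the top row by $4\cdot12^{t+1}$. We obtain a bias-free
network with two outputs and the desired margins. It satisfies
\[
h\le4N,\qquad B^2=t+1+\kappa^2d^2,\qquad \Pi\le4e\cdot12^{t+1}.
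\]
Since $\Phi(\vw)\le dh\,\Pi^2$ and $144\cdot6=864$,
\[
\frac{B^2d^2h^{1-\epsilon}\Phi(\vw)}{m}
=\gO_k\Big(t^5\big(864/p^{\epsilon}\big)^t\Big).
\]
This tends to $0$ as $t\to\infty$, which proves (b).\hfill$\square$

\section{Conclusion}
A topology-aware margin bound for ReLU GCNs follows from the Gaussian mass of
one ball around the rescaled weights. This gives the spectral bound of
\cite{yi}, and the spatial bound with the width in place of the number of
classes. The spatial bound as originally stated fails at depth four, and no
smaller power of the width makes it valid at all depths. We leave open the
exact dependence on the width at a fixed depth. At depth four, our results
place the required factor between $\ln h$ and $h$, up to constants.

\section{Appendix}
\subsection{Useful Lemmas}

\begin{lemma}\label{lem:decoder}
Let $k\ge1$ and $p=6k$. There are a map $\Enc:\{0,1\}^k\to\{0,1\}^p$ and a
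contractive network $G$ of width $p+k+1$ that satisfy \eqref{eq:decoder} for
all $\xi\in\{0,1\}^k$ and $b\in[k]$.
\end{lemma}
\begin{proof}
We choose the code by Gilbert's greedy method \cite{gilbert}. By Hoeffding's
inequality, a fixed vector of $\{\pm1\}^p$ has inner product above $p/2$ with
at most a fraction $e^{-p/8}<2^{-k}$ of $\{\pm1\}^p$. We can therefore pick
$2^k$ vectors $\vc_\xi\in\{\pm1\}^p$, one after another, with pairwise inner
products at most $p/2$. Put
\[
\Enc(\xi)=\tfrac12(\vc_\xi+\vone),\qquad
\vu_{\xi,b}=\tfrac12\big(\vc_\xi/\sqrt p,\ \ve_b\big).
\]
Each $\vu_{\xi,b}$ has squared norm $\frac12$, and two distinct ones have
inner product at most $\frac38$. An affine map whose linear part has norm $1$
sends $(\Enc(\xi)/\sqrt p,\ve_b)$ to $(\vu_{\xi,b},0)\in\R^{p+k+1}$.

For each $\vu=\vu_{\xi,b}$ with $\xi[b]=1$, in any order, apply the Euclidean
projection onto the half-space
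\[
\big\{(\vx,s):\ \vu^T\vx-s\le\tfrac38\big\}.
\]
This moves $(\vu,0)$ to $(\frac{11}{12}\vu,\frac1{12})$. For every other
$\vu'=\vu_{\xi',b'}$, both $(\vu',0)$ and $(\frac{11}{12}\vu',\frac1{12})$ lie
in the half-space and stay fixed. After all the projections, the last
coordinate of the point that started at $(\vu_{\xi,b},0)$ is $\xi[b]/12$. Let
$G$ output this coordinate.

It remains to realize each projection by a contractive layer. Write the
half-space as $\{\vy:\vnu^T\vy+c_1\ge0\}$ with $\Norm{\vnu}_2=1$. Take an
orthogonal matrix $\mQ$ with first row $\vnu^T$, and let
$\vc=(c_1,1,\dots,1)^T$. On the unit ball, which contains all the points
above, the projection equals $\vy\mapsto\mQ^T(\phi(\mQ\vy+\vc)-\vc)$.
\end{proof}

\begin{lemma}\label{lem:signs}
For every $\mZ\in\{0,1\}^{N\times N}$ there is a matrix $\tilde{\mZ}$ with
$|\tilde{\mZ}|=\mZ$ and $\Norm{\tilde{\mZ}}_2\le6\sqrt N$.
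\end{lemma}
\begin{proof}
Give the entries independent uniform signs. For unit vectors $\vx$ and $\vy$,
Hoeffding's inequality yields
$\Prob(\vx^T\tilde{\mZ}\vy>3\sqrt N)\le e^{-9N/2}$. The unit sphere has a
$\frac14$-net of at most $9^N$ points, and $\Norm{\tilde{\mZ}}_2$ is at most
twice the maximum of $\vx^T\tilde{\mZ}\vy$ over pairs of net points
\cite[Sections 4.2 and 4.4]{vershynin}. Since $81^Ne^{-9N/2}<1$, some choice
of signs makes this maximum at most $3\sqrt N$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{kipf} T.~N. Kipf and M.~Welling, ``Semi-supervised classification
with graph convolutional networks,'' in \emph{ICLR}, 2017.

\bibitem{yi} X.~Yi, ``Topology-aware PAC-Bayesian generalization analysis for
graph neural networks,'' arXiv:2604.10553, 2026.

\bibitem{nbs} B.~Neyshabur, S.~Bhojanapalli, and N.~Srebro, ``A PAC-Bayesian
approach to spectrally-normalized margin bounds for neural networks,'' in
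\emph{ICLR}, 2018.

\bibitem{liao} R.~Liao, R.~Urtasun, and R.~Zemel, ``A PAC-Bayesian approach to
generalization bounds for graph neural networks,'' in \emph{ICLR}, 2021.

\bibitem{sun} T.~Sun and J.~Lin, ``PAC-Bayesian adversarially robust
generalization bounds for graph neural network,'' arXiv:2402.04038, 2024.

\bibitem{ju} H.~Ju, D.~Li, A.~Sharma, and H.~R. Zhang, ``Generalization in
graph neural networks: Improved PAC-Bayesian bounds on graph diffusion,'' in
\emph{AISTATS}, 2023.

\bibitem{miyaguchi} K.~Miyaguchi, ``PAC-Bayesian transportation bound,''
arXiv:1905.13435, 2019.

\bibitem{unified} X.~Yi, G.~Jin, X.~Huang, and S.~Jin, ``Towards a unified
PAC-Bayesian framework for norm-based generalization bounds,''
arXiv:2601.08100, 2026.

\bibitem{liang} Z.~Liang, X.~Yi, Q.~Wen, and S.~Jin, ``PAC-Bayesian
adversarially robust generalization for message passing graph neural networks:
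A sensitivity analysis,'' arXiv:2606.06293, 2026.

\bibitem{golowich} N.~Golowich, A.~Rakhlin, and O.~Shamir, ``Size-independent
sample complexity of neural networks,'' in \emph{COLT}, 2018.

\bibitem{shamir} O.~Shamir, ``A sample complexity bound for deep neural
networks with Frobenius and operator norm constraints,'' arXiv:2612.08890,
2026.

\bibitem{vardi} G.~Vardi, O.~Shamir, and N.~Srebro, ``The sample complexity of
one-hidden-layer neural networks,'' in \emph{NeurIPS}, 2022.

\bibitem{magen} R.~Magen and O.~Shamir, ``Initialization-dependent sample
complexity of linear predictors and neural networks,'' in \emph{NeurIPS},
2023.

\bibitem{mcallester} D.~A. McAllester, ``Some PAC-Bayesian theorems,''
\emph{Machine Learning}, vol.~37, 1999.

\bibitem{herbrich} R.~Herbrich and T.~Graepel, ``A PAC-Bayesian margin bound
for linear classifiers,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

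\bibitem{langford} J.~Langford and J.~Shawe-Taylor, ``PAC-Bayes \& margins,''
in \emph{NIPS}, 2002.

\bibitem{wei} C.~Wei and T.~Ma, ``Improved sample complexities for deep
networks and robust classification via an all-layer margin,''
arXiv:1910.04284, 2019.

\bibitem{foret} P.~Foret, A.~Kleiner, H.~Mobahi, and B.~Neyshabur,
``Sharpness-aware minimization for efficiently improving generalization,'' in
\emph{ICLR}, 2021.

\bibitem{ledoux} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach
Spaces}. Springer, 1991.

\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of
bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.

\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}, 1st~ed.
Cambridge University Press, 2018.

\bibitem{elias} P.~Elias, ``Error-free coding,'' \emph{Trans. IRE Prof. Group
Inf. Theory}, vol.~4, 1954.

\bibitem{gilbert} E.~N. Gilbert, ``A comparison of signalling alphabets,''
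\emph{Bell Syst. Tech. J.}, vol.~31, 1952.

\end{thebibliography}
\end{document}
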